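# The Competition Complexity of Prophet Inequalities with Independent Unit-Demand Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm meets $k$ independent copies of a set of buyers, one copy after another, and competes with the expected offline optimum on one copy. Brustle, Correa, Dütting, Ezra, Feldman and Verdugo proved that, for a single item, $k=\Theta(\log\log(1/\varepsilon))$ copies are necessary and sufficient for a $(1-\varepsilon)$-approximation.

We prove the same bound for any number of items, when the buyers are independent and unit-demand. This is the setting of edge-weighted bipartite matching with one-sided vertex arrivals, where the previous bound was $O(\log(1/\varepsilon))$. If the arrival order is known, dynamic item prices attain our bound. More generally, for independent XOS buyers who each demand at most $d$ items, $O(\log d+\log\log(1/\varepsilon))$ copies suffice, whatever the numbers of buyers and items.

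## 1 Introduction

Prophet inequalities measure the cost of allocating online when values come from known distributions. With one item and independent buyers, an online algorithm can secure half of the expected offline optimum, and no more [17, 18]. The same fraction is achievable with many items and XOS buyers [12].

Resource augmentation asks how many extra buyers make up for this loss. The main theorem of Brustle et al. [5] says that very few are needed when there is one item: the loss falls doubly exponentially in the number of copies of the buyers. For several items they obtain a loss of $2^{-k}$ with $k$ copies. They ask whether dynamic prices can achieve a doubly exponential rate, and they name matching as a setting in which to study this question [5, Section 1.5].

We show that their doubly exponential rate does not need the assumption of a single item. It holds in every market with independent unit-demand buyers.

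### 1.1 The Model

There are $m$ items and $n$ buyers, whose valuations are drawn independently from known distributions. The values of one buyer for different items may be arbitrarily correlated. As in [5], the algorithm sees $k$ independent copies of the buyers, called *blocks*, one after another. The items are not copied. The order within each block is arbitrary but fixed in advance. The $(1-\varepsilon)$-*competition complexity* is the least $k$ that always allows an online algorithm to obtain a $(1-\varepsilon)$ fraction of the expected optimal welfare of one block.

### 1.2 Our Contribution

**Main Result 1 (Theorem 1):** For independent unit-demand buyers and any number of items, the $(1-\varepsilon)$-competition complexity is $\Theta(\log\log(1/\varepsilon))$.

The upper bound is new, and the lower bound is inherited from one item [6]. For one item, block threshold algorithms have the same competition complexity as general algorithms [5, Proposition 1]. The case $m=1$ is therefore the main theorem of [5]. For general $m$, the best earlier bound we know is $O(\log(1/\varepsilon))$ [5, Theorems 3 and 5]. When the order is known, dynamic item prices attain our bound (Corollary 1), which answers the question of [5] for unit-demand buyers.

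**Main Result 2 (Theorem 2):** For independent XOS buyers who each demand at most $d$ items, the $(1-\varepsilon)$-competition complexity is $O(\log d+\log\log(1/\varepsilon))$.

Like the single-item theorem, this result holds as an approximate stochastic dominance statement, and it does so for every item separately. We do not optimize constants or bound the running time. We also do not show that the rate can be attained by prices that stay fixed within each block.

### 1.3 Our Techniques

We cover the unsold items by *clusters*, and maintain that an item lies in a cluster of size $r$ with probability exponentially small in $t\sqrt r$. Since large clusters are rare, they can afford low thresholds. A cluster that has the buyers to itself is then very likely to shrink by a constant factor (Lemma 3).

Clusters do compete for buyers. A resampling procedure lets each of them run an independent simulated market, whose sales are real unless the cluster conflicts with one at least as large (Lemma 4). We then merge clusters that conflict. If one member of a merged group holds most of its size, that member had priority and has probably shrunk. Otherwise, concavity of the square root shows that the group is much rarer than the invariant requires of a cluster of its size. In both cases $t$ grows by a constant factor in a constant number of blocks (Lemma 6).

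### 1.4 Related Work

Competition complexity originates with Bulow and Klemperer [7] and was named by Eden et al. [8]. It was introduced to prophet inequalities in [6] for i.i.d. values and in [5] for independent values. For a single choice, Ezra and Garbuz treat correlated values [10] and random order [11], and Azar and Biran treat minimization [1].

Doubly exponential decay also occurs in online correlated selection from pairs [13]. Multi-way versions are used in stochastic matching without augmentation [15]. Those analyses bound the probability that a whole set of items survives, which suggested the form of our invariant.

We borrow several tools. Splitting the optimum among items by additive clauses follows [12], and consulting the optimum on a resampled profile follows [9]. The estimate for optimal owners in Lemma 3 is in the spirit of Border's inequality [4] and the natural linear program of Huang and Shu [14]. Treating the leftovers of a random process in small components goes back to Beck [3]. The summation over connected groups in Lemma 6 is the standard tree bound from cluster expansions, under the condition of Kotecký and Preiss [16].

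### 1.5 Organization

Section 2 fixes notation. Section 3 proves both main results, and Section 4 gives the implementation by prices.

## 2 Preliminaries

**Valuations.** A valuation is *$d$-demand XOS* if $v(A)=\max_g\sum_{j\in A}g_j$, where $g$ ranges over a finite nonempty set of *clauses* in $\mathbb R_{\ge0}^m$, each with at most $d$ nonzero coordinates. Unit-demand valuations are the case $d=1$. The valuations $v_i\sim F_i$ are independent. We write $\mathrm{OPT}$ for the expected optimal welfare of one block and assume it is finite. An arriving buyer reveals its index and valuation, and irrevocably receives a set of unsold items. Ties are broken by fixed measurable rules.

**Ranks.** Add one dummy buyer per item, with the zero valuation. The algorithm simulates the dummies at the end of every block, and selling an item to a dummy means discarding it. From now on, sums over buyers include the dummies.

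Take an optimal allocation, trim each bundle to the support of a maximizing clause $g^i$, and give each leftover item to its own dummy. This yields an optimal partition $(A_i^*)_i$ of the items with $|A_i^*|\le d$. For $j\in A_i^*$, call $i$ the *owner* of $j$ and put $W_j=g^i_j$. Then $\mathrm{OPT}=\sum_j\mathbb E[W_j]$.

Let $Q_j$ be the quantile function of $W_j$, with $Q_j(0)=0$. Using auxiliary randomness at point masses, write $W_j=Q_j(U_j)$, where the *rank* $U_j$ is uniform on $(0,1)$. A valuation *supports* a set $A$ at level $u$ if it has a clause with $g_j\ge Q_j(u)$ for all $j\in A$.

**Levels.** Our algorithm attaches a *level* $Z_j\in(0,1)$ to each item it sells. It ensures that every buyer has one clause with $g_j\ge Q_j(Z_j)$ for all the items that buyer receives. Unsold items have $Z_j=0$. The welfare of the algorithm therefore satisfies
$$\mathrm{ALG}\ge\sum_jQ_j(Z_j).\tag{1}$$

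**Offers and Signals.** An *offer* of buyer $i$ is obtained by keeping $v_i$, redrawing the other valuations and the auxiliary randomness, and recording $A_i^*$ with the ranks of its items. The *signal* $\omega$ of the buyer consists of $v_i$ and an infinite sequence of offers, independent given $v_i$. Only finitely many offers are ever inspected. Let $\mu_i$ be the law of the signal. Every item has exactly one owner, so for every $j$, every $p\ge1$ and every $u\in[0,1)$,
$$\sum_i\mu_i(\text{the $p$-th offer contains $j$ with rank above $u$})=1-u.\tag{2}$$

**The Lower Bound.** We use one earlier result, in the form quoted in the proof of [5, Theorem 1]. For one item and i.i.d. buyers, the $(1-\varepsilon)$-competition complexity of optimal online algorithms is $\Omega(\log\log(1/\varepsilon))$ [6, Theorem 2.2].

## 3 Buyers with Bounded Demand

This section proves the following two theorems.

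**Theorem 1.** *For independent unit-demand buyers and an arbitrary number of items, the $(1-\varepsilon)$-competition complexity of online algorithms in the block model is $\Theta(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.*

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every $d\ge1$, every $\varepsilon\in(0,1)$ and every instance with independent $d$-demand XOS buyers, some randomized online algorithm uses at most $c(\ln(2d)+\ln\ln(3/\varepsilon))$ blocks and satisfies*
$$\Pr[Z_j>u]\ge(1-\varepsilon)(1-u)\qquad\text{for every item $j$ and every }u\in[0,1).\tag{3}$$
*In particular, $\mathbb E[\mathrm{ALG}]\ge(1-\varepsilon)\mathrm{OPT}$. The orders within the blocks are fixed in advance, but the algorithm need not know them.*

The algorithm has an opening phase, described in Section 3.1, followed by stages of eight blocks each. Sections 3.2 and 3.3 define a stage, Section 3.4 measures its progress, and Section 3.5 completes the proofs.

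*Warm-up: One item versus many.* The following is only motivation. Suppose a single item is still unsold with a small probability $s$. We can offer it at level $\sqrt s$, because the prophet falls below that level more often than we use it. After one more block the item is unsold with probability about $s^{3/2}$, and iterating gives doubly exponential decay.

With many items, an acceptable buyer may be needed by another unsold item. Such rivals need not be rare: two items that interest the same buyers stay unsold together when those buyers have low values. We therefore track groups of unsold items.

### 3.1 Covering the Unsold Items

A *cover* is a random finite list of nonempty sets of items, called *clusters*, whose union contains every unsold item. Clusters may overlap, repeat, and contain sold items.

Let $w$ assign a nonnegative weight to each nonempty set. A cover is *bounded by $w$* if, for all $h\ge1$ and all sets $K_1,\dots,K_h$, the expected number of ordered $h$-tuples of distinct list positions holding $K_1,\dots,K_h$ is at most $\prod_aw(K_a)$. We measure weights by
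$$\|w\|_{\theta,t}=\max_j\sum_{K\ni j}w(K)\exp\!\big(\theta|K|+60t\sqrt{|K|}\big).$$

The *opening phase* lasts $k_0\ge2$ blocks. Buyer $i$ *claims* the set $C_i$ of items in its first offer whose ranks exceed $2/3$. It receives those that are unsold, with their ranks as levels. By (2), $\sum_i\Pr[j\in C_i]=1/3$.

**Lemma 1.** *For $u\in[2/3,1)$, each item is sold in the opening phase at a level above $u$ with probability at least $1-u$.*

*Proof.* In one block, the probability that nobody claims $j$ is at least $2/3$. By independence and (2), the probability that the block contains a claim on $j$ and that the first such claim has rank above $u$ is at least $\frac23(1-u)$. The first two blocks together give at least $(1+\frac23)\cdot\frac23(1-u)\ge1-u$. ∎

**Lemma 2.** *Let $\theta_0=1/(3d^2)$ and $t_0=1/(180d^2)$. After the opening phase, the algorithm can construct a cover bounded by a weight $w_0$ with*
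$$\|w_0\|_{\theta_0,t_0}\le5e^{10}d^2e^{-k_0/6}.$$

For $d=1$, the construction simply lists the unsold items as singletons.

*Proof.* For $j\ne j'$, put $q(j,j')=\sum_i\Pr[j,j'\in C_i]$. This function is symmetric, and $\sum_{j'\ne j}q(j,j')\le d/3$.

Let $S$ be the set of unsold items, which are the items never claimed. Scan $S$ in increasing order, and declare $j$ a *seed* if the sum of $q(j,j')$ over earlier seeds $j'$ is at most $1/6$. Let $I$ be the set of seeds. If a fixed set $T$ is contained in $I$ with positive probability, then Bonferroni's inequality gives
$$\sum_i\Pr[C_i\cap T\ne\emptyset]\ge\frac{|T|}3-\sum_{\{j,j'\}\subseteq T}q(j,j')\ge\frac{|T|}6.$$
Since $I\subseteq S$, independence of the buyers implies, for every $T$,
$$\Pr[T\subseteq I]\le e^{-k_0|T|/6}.\tag{4}$$

Let $\pi_j$ be the law of a set that contains $j$ and contains each $j'\ne j$ independently with probability $1-e^{-12d\,q(j,j')}$. Given $S$, draw one set from $\pi_j$ for each seed $j$, independently, and condition on these sets covering $S$. This is our cover.

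The conditioning acts separately on each $j'\in S\setminus I$. It requires at least one of the inclusion coins for $j'$ to succeed. Since $j'$ is not a seed, this event has probability at least $1-e^{-2d}$. Put $\gamma=1/(1-e^{-2d})$.

Now prescribe the sets of some of the seeds. If $j'$ belongs to a prescribed set, the conditioning multiplies the probability of the prescribed coins for $j'$ by at most $\gamma$. Otherwise it does not increase that probability. Together with (4), this shows that the cover is bounded by
$$w_0(K)=e^{-k_0/6}\,\gamma^{|K|}\sum_j\pi_j(K).$$

We have $\ln\gamma\le2e^{-2d}\le1/(3d^2)$, so $\theta_0+60t_0+\ln\gamma\le\alpha:=1/d^2$. Under $\pi_j$, the expected number of items other than $j$ is at most $4d^2$. Hence, for every item $j'$,
$$\sum_{K\ni j'}\pi_j(K)e^{\alpha|K|}\le\pi_j(K\ni j')\,e^{2\alpha}\exp\big(4d^2(e^\alpha-1)\big)\le e^{10}\,\pi_j(K\ni j').$$
By symmetry of $q$, we also have $\sum_j\pi_j(K\ni j')\le1+4d^2\le5d^2$. Summing over $j$ and using $\sqrt{|K|}\le|K|$ finishes the proof. ∎

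### 3.2 Serving One Cluster

A stage has a parameter $t>0$. Define
$$N=400d^2(1+t)^2,\qquad\Lambda=2N+1,\qquad B_r=\big\lceil\Lambda^2e^{t\sqrt r}\big\rceil.$$

Fix a cluster $K$ of size $r$, and write $B=B_r$. For $j\in K$ and an integer $b\ge0$, let $\mathcal B_j(b)$ be the event that a signal has $j$ in one of its first $b$ offers and that its valuation supports $\{j\}$ at level $1/B$. Put $\lambda_j(b)=\sum_i\mu_i(\mathcal B_j(b))$. Let $b_j$ be the largest $b\le B$ with $\lambda_j(b)\le\Lambda$.

A signal in $\mathcal B_j(b_j)$ *bids on $j$* for this cluster. It *bids on $K$* if it bids on some $j\in K$. By (2), increasing $b$ by one increases $\lambda_j(b)$ by at most one. Thus $b_j\ge1$, and $b_j<B$ implies $\lambda_j(b_j)>2N$. Moreover,
$$\sum_i\mu_i(\text{the signal bids on }K)\le\Lambda r.\tag{5}$$

A *run* on $K$ processes one block of signals in arrival order, starting from $R=K$. A set is *admissible* for a signal if the signal bids on each of its items and the valuation supports the set at level $1/B$. Each signal *takes* a largest admissible subset of $R$, which is removed from $R$. The subset is nonempty exactly when the signal bids on an item of $R$. The run *succeeds* if at least $r/4$ items are taken. A run is a simulation, and ignores which items have really been sold.

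**Lemma 3.** *With independent signals of laws $\mu_i$, a run on a cluster of size $r$ fails with probability at most $e^{-t\sqrt r}$.*

*Proof.* Let $R$ denote the set remaining at the end of the run.

**Case 1: $r\le N$.** Consider the optimal allocation and the ranks for the valuations in this block, using fresh auxiliary randomness.

Call an item with $b_j<B$ *bad* if fewer than $r$ signals bid on it. The number of bids is a sum of independent indicators with mean above $2N$. By the Chernoff bound, the item is bad with probability at most $e^{-N/4}$.

Call an item with $b_j=B$ *bad* if $U_j<1/B$ or its owner does not bid on it. Let $x_i=\Pr[j\in A_i^*\mid v_i]$, and let $\chi_i$ indicate that $v_i$ supports $\{j\}$ at level $1/B$. When $U_j\ge1/B$, the owner has $\chi_i=1$. Given $v_i$, the offers of $i$ are independent of the optimal allocation. Using $Bx(1-x)^B\le1-(1-x)^B$, we find that the item is bad with probability at most
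$$\frac1B+\sum_i\mathbb E\big[\chi_ix_i(1-x_i)^B\big]\le\frac{1+\lambda_j(B)}B\le\frac{1+\Lambda}B.$$

Some item is therefore bad with probability at most
$$N\max\{e^{-N/4},(1+\Lambda)/B\}\le e^{-t\sqrt r}.$$
Here we used $N(1+\Lambda)\le\Lambda^2$, $Ne^{-N/4}\le e^{-N/20}$ and $t\sqrt r\le N/20$.

Suppose no item is bad. An item with $b_j<B$ cannot remain in $R$, since its $r$ or more bidders would each have taken another item of $K$. So every $j\in R$ has $U_j\ge1/B$, and its owner bids on it. Hence $A_i^*\cap R$ was admissible and available for buyer $i$. The number of items taken is then $r-|R|\ge\sum_i|A_i^*\cap R|=|R|$, and the run succeeds.

**Case 2: $r>N$.** Let $O_i$ be the set of items in the first offer of $i$ with rank above $1/B$. Let $R_i$ be the set remaining when $i$ arrives. The set $O_i\cap R_i$ is admissible. Put $X_i=|O_i\cap R_i|/d\in[0,1]$, and let $\bar X_i$ be its conditional mean given the earlier signals. Since $R\subseteq R_i$, equation (2) gives $\sum_i\bar X_i\ge(1-1/B)|R|/d$.

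We have $e^{-x}\le1-\frac35x$ on $[0,1]$, so successive conditioning yields
$$\mathbb E\exp\Big(\sum_i\big(\tfrac35\bar X_i-X_i\big)\Big)\le1.$$
On failure, $\sum_iX_i<r/(4d)$ and $|R|>3r/4$. As $B\ge100$, the exponent is then at least $r/(6d)$, which is at least $t\sqrt r$ because $r>N$. Markov's inequality completes the proof. ∎

### 3.3 Serving All Clusters at Once

At the start of a stage, sort the cover $K_1,\dots,K_h$ by nonincreasing size. In each of the eight blocks, every cluster makes a new run, starting again from all its items.

Suppose buyer $i$ arrives with signal $\omega$. Let $E_a$ be the set of signals that would take something in the current run on $K_a$. Start with $D=\emptyset$ and with the buyer unassigned. For $a=1,\dots,h$, draw a fresh signal $\tilde\omega_a\sim\mu_i$ and proceed as follows.

1. If the buyer is already assigned, or if $\tilde\omega_a\in D$, feed $\omega_a=\tilde\omega_a$ to the run on $K_a$.
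2. Otherwise, feed $\omega_a=\omega$ to that run. If $\omega\in E_a$, *assign* the buyer to $K_a$. If not, replace $D$ by $D\cup E_a$.

A buyer assigned to $K_a$ receives the unsold items among those its signal takes in that run, at level $1/B_{|K_a|}$. An unassigned buyer receives nothing.

The *record* $\sigma$ of a cluster $K$ lists the triples (block, buyer, signal) for which the signal took something in a run on $K$. It has at most $8|K|$ entries and determines all the sets taken. A record *succeeds* if at least one of its runs does. Let $P_K$ be the law of the record when all eight runs receive independent signals of laws $\mu_i$.

Two pairs $x=(K,\sigma)$ and $y=(K',\sigma')$ *conflict*, written $x\sim y$, if at least one of the following holds:

- (i) a signal in $\sigma$ bids on $K'$;
- (ii) a signal in $\sigma'$ bids on $K$;
- (iii) the same arrival (block, buyer) occurs in both records.

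**Lemma 4.** *Given the cover, the records are independent with laws $P_{K_a}$. If a cluster conflicts with no earlier cluster, every item taken in its runs is sold by the end of the stage.*

*Proof.* Condition on everything before an arrival. Let $Y_a=\omega_a$ if $\omega_a\in E_a$, and $Y_a=\bot$ otherwise. The run and the record of $K_a$ depend on $\omega_a$ only through $Y_a$.

Let $\mathcal H_a$ be the history $(\tilde\omega_{a'},Y_{a'})_{a'<a}$. It determines $D$ and whether the buyer is assigned. While the buyer is unassigned, the law of $\omega$ given $\mathcal H_a$ is $\mu_i(\cdot\mid D^c)$. This follows by induction: step 1 reveals nothing about $\omega$, and step 2 without an assignment reveals only that $\omega\notin E_a$.

If the buyer is unassigned, the conditional law of $\omega_a$ is thus
$$\mu_i(\cdot\cap D)+\mu_i(D^c)\,\mu_i(\cdot\mid D^c)=\mu_i.$$
If the buyer is assigned, $\omega_a$ is fresh and again has law $\mu_i$. So the $Y_a$ are conditionally independent, and each has the law it would have in a run on independent signals. Induction over the arrivals proves the first claim.

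For the second claim, suppose $\omega_a\in E_a$. If step 1 was used, then either the buyer was assigned to an earlier cluster, or $\omega_a\in E_{a'}$ for some $a'<a$. Both cases give a conflict with an earlier cluster. Hence step 2 was used, and the buyer was assigned to $K_a$. ∎

### 3.4 Merging Clusters via Concavity

At the end of the stage, form the connected components of the conflict graph. Consider a component whose clusters have sizes $r_1,\dots,r_h$, with sum $\rho$. Call a member *dominant* if its size exceeds $4\rho/5$. The *output* of the component is the union of its clusters, minus the items taken in the runs of the dominant member if there is one.

A dominant member precedes every other member of its component. By Lemma 4, the removed items have been sold. The nonempty outputs therefore form a new cover.

**Lemma 5.** *Put $\kappa_a=0.9$ if the record of member $a$ succeeds, and $\kappa_a=1$ otherwise. The output $J$ satisfies $|J|\le\sum_ar_a$ and $\sqrt{|J|}\le\sum_a\kappa_a\sqrt{r_a}$.*

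*Proof.* The first inequality is immediate. For the second, note that $\sqrt{0.8}<0.9$.

If no member is dominant, then $\sqrt{r_a}\ge r_a/\sqrt{0.8\rho}$ for all $a$. Summing gives $\sqrt\rho\le\sqrt{0.8}\sum_a\sqrt{r_a}$.

If member 1 is dominant and succeeds, then $|J|\le\rho-r_1/4\le0.8\rho$, and we use $\sqrt\rho\le\sum_a\sqrt{r_a}$.

If member 1 is dominant and fails, then $\kappa_1=1$, and concavity gives
$$\sqrt\rho\le\sqrt{r_1}+\sum_{a>1}\frac{r_a}{2\sqrt{r_1}}\le\sqrt{r_1}+\frac12\sum_{a>1}\sqrt{r_a}.\qquad∎$$

**Lemma 6.** *Suppose a stage with parameter $t$ starts from a cover bounded by $w$, and that*
$$512\,d\,\Lambda^5e^{-t}\,\|w\|_{\theta,t}\le\theta.\tag{6}$$
*Then:*

*(a) For every $u\in[0,1)$, each item is sold during the stage at a level at most $u$ with probability at most $u\theta/2$.*

*(b) The new cover is bounded by a weight $w'$ with $\|w'\|_{\theta/2,\,1.05t}\le2\|w\|_{\theta,t}$.*

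*Proof.* A sale of $j$ as in (a) requires a cluster $K\ni j$ with $uB_{|K|}\ge1$. Since $B_r\le2\Lambda^2e^{t\sqrt r}$, its probability is at most
$$u\sum_{K\ni j}w(K)B_{|K|}\le2u\Lambda^2e^{-t}\|w\|_{\theta,t}\le u\theta/2.$$
We prove (b) in four steps. For $x=(K,\sigma)$, write $|x|=|K|$.

**Step 1: The new weight.** Define the measure $\nu(K,d\sigma)=w(K)P_K(d\sigma)$. By Lemma 4, for any $f\ge0$, the expected sum of $f$ over ordered $h$-tuples of distinct clusters with their records is at most $\int f\,d\nu^h$. Set
$$w'(J)=\sum_{h\ge1}\frac1{h!}\,\nu^h\big(x_1,\dots,x_h\text{ are connected under $\sim$ and have output }J\big).$$
Distinct components occupy disjoint list positions, and a component with $h$ members has $h!$ orderings. To count tuples of components, apply the tuple bound to all their members together, and drop the requirement that the connected groups be maximal. The resulting integral factors over the groups. Hence the new cover is bounded by $w'$.

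Let $G(x)=\exp(\theta|x|/2+63\kappa t\sqrt{|x|})$, where $\kappa\in\{0.9,1\}$ is as in Lemma 5. Define
$$\Psi(x)=\sum_{h\ge0}\frac1{h!}\int\mathbf 1[x,y_1,\dots,y_h\text{ are connected}]\prod_{a=1}^hG(y_a)\,d\nu^h.$$
An item in an output belongs to some member of the component. Singling out that member and applying Lemma 5, with $60\cdot1.05=63$, gives
$$\|w'\|_{\theta/2,\,1.05t}\le\max_j\int_{K\ni j}G(x)\Psi(x)\,d\nu(x).\tag{7}$$

**Step 2: Two estimates.** Put $H(K)=\exp(\theta|K|+57t\sqrt{|K|})$. For any event $E$ determined by one of the eight runs, including the sure event,
$$\int_EG(K,\sigma)\,e^{\theta|K|/2}\,P_K(d\sigma)\le2H(K)P_K(E).\tag{8}$$
Indeed, on successful records the integrand is at most $H(K)$, because $63\cdot0.9<57$. On failed records it equals $H(K)e^{6t\sqrt{|K|}}$. Failure requires the other seven runs to fail. That event is independent of $E$ and has probability at most $e^{-7t\sqrt{|K|}}$ by Lemma 3.

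Next, every fixed signal $\omega$ satisfies
$$\sum_{K:\ \omega\text{ bids on }K}w(K)H(K)\le\zeta:=8d\Lambda^4e^{-t}\|w\|_{\theta,t}.\tag{9}$$
To see this, note that a bid on $K$ requires the $p$-th offer to meet $K$ for some $p\le B_{|K|}$. Each offer has at most $d$ items, so the left side is at most
$$\sum_{p\ge1}\frac d{p^2}\,\max_j\sum_{K\ni j}w(K)H(K)B_{|K|}^2.$$
Now use $\sum_pp^{-2}\le2$, $B_r^2\le4\Lambda^4e^{2t\sqrt r}$ and $59t\sqrt r\le60t\sqrt r-t$.

**Step 3: Conflicts have small weight.** We claim that, for every $x=(K,\sigma)$,
$$\int_{y\sim x}G(y)e^{\theta|y|/2}\,d\nu(y)\le\theta|x|/2.\tag{10}$$
Write $r=|K|$ and $y=(K',\sigma')$, and treat the three kinds of conflict separately.

(i) The record $\sigma$ contains at most $8r$ signals. By (8) and (9), each contributes at most $2\zeta$.

(ii) Fix an arrival of buyer $i$. The event that $\sigma'$ has an entry for this arrival whose signal bids on $K$ depends on one run. Its probability is at most $\mu_i(\text{the signal bids on both }K\text{ and }K')$. Apply (8), sum over $K'$, and use (9) inside the integral over the signal. The contribution is at most $2\zeta\,\mu_i(\text{the signal bids on }K)$. By (5), all arrivals together contribute at most $16\Lambda r\zeta$.

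(iii) The record $\sigma$ contains at most $8r$ arrivals. A given arrival of buyer $i$ occurs in $\sigma'$ with probability at most $\mu_i(\text{the signal bids on }K')$, and this event depends on one run. By (8) and (9), each arrival contributes at most $2\zeta$.

The total is at most $16(\Lambda+2)r\zeta\le32\Lambda r\zeta$, which is at most $\theta r/2$ by (6).

**Step 4: Summing over trees.** In the definition of $\Psi(x)$, replace the indicator of connectivity by the number of spanning trees, rooted at $x$. Let $\Psi_p(x)$ be the resulting sum restricted to trees of depth at most $p$, so that $\Psi\le\sup_p\Psi_p$. Decomposing a tree into the unordered collection of subtrees below its root gives
$$\Psi_0(x)=1,\qquad\Psi_{p+1}(x)=\exp\Big(\int_{y\sim x}G(y)\Psi_p(y)\,d\nu(y)\Big).$$
By (10) and induction, $\Psi_p(x)\le e^{\theta|x|/2}$ for every $p$. The same bound thus holds for $\Psi$. Substituting it into (7) and using (8), we obtain
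$$\|w'\|_{\theta/2,\,1.05t}\le\max_j\sum_{K\ni j}2w(K)H(K)\le2\|w\|_{\theta,t}.\qquad∎$$

### 3.5 Putting It All Together

*Proof of Theorem 2.* Let $t_\ell=1.05^\ell t_0$ and $\theta_\ell=2^{-\ell}\theta_0$. Stage $\ell=0,1,\dots$ uses the parameter $t_\ell$, and we write $\Lambda_\ell$ for its value of $\Lambda$. Let $\eta=5e^{10}d^2e^{-k_0/6}$ be the bound in Lemma 2. We choose $k_0$ so that
$$512\,d\,\Lambda_\ell^5e^{-t_\ell}\,4^\ell\eta\le\theta_0\qquad\text{for all }\ell\ge0.\tag{11}$$

To see how large $k_0$ must be, note that $\Lambda_\ell\le801d^2(1+t_\ell)^2$. Since $1.05^{29}>4$, we also have $4^\ell\le(180d^2t_\ell)^{29}$. The function $(1+t)^{10}t^{29}e^{-t}$ is bounded on $t\ge0$. Hence the left side of (11) is at most an absolute constant times $d^{69}\eta$, and $k_0=O(\ln(2d))$ suffices.

We claim that the cover after $\ell$ stages is bounded by a weight $w_\ell$ with $\|w_\ell\|_{\theta_\ell,t_\ell}\le2^\ell\eta$. Lemma 2 gives this for $\ell=0$. If it holds for $\ell$, then (11) implies (6), and Lemma 6(b) gives it for $\ell+1$.

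Stop after
$$L=\big\lceil\log_{1.05}\big(180d^2\ln(3/\varepsilon)\big)\big\rceil$$
stages, so that $t_L\ge\ln(3/\varepsilon)$. The algorithm has used $k_0+8L=O(\ln(2d)+\ln\ln(3/\varepsilon))$ blocks. By (11), $2^L\eta\le e^{t_L}$. Therefore
$$\Pr[j\text{ is unsold}]\le\sum_{K\ni j}w_L(K)\le e^{-60t_L}\,2^L\eta\le\varepsilon/3.$$

For $u\ge2/3$, inequality (3) follows from Lemma 1. For $u<2/3$, the event $Z_j\le u$ requires that $j$ be unsold, or sold in some stage at a level at most $u$. By Lemma 6(a),
$$\Pr[Z_j\le u]\le\frac\varepsilon3+u\sum_{\ell\ge0}\frac{\theta_\ell}2\le\frac\varepsilon3+u.$$
Since $1-u>1/3$, this again gives (3).

By (3), $Z_j$ stochastically dominates a variable that is uniform on $(0,1)$ with probability $1-\varepsilon$ and zero otherwise. As $Q_j$ is nondecreasing, $\mathbb E[Q_j(Z_j)]\ge(1-\varepsilon)\mathbb E[W_j]$. Summing over $j$ and using (1) proves the welfare guarantee.

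Finally, the weights $w_\ell$ and the laws $P_K$ appear only in the analysis. The algorithm itself never uses the order of future arrivals. ∎

*Proof of Theorem 1.* Theorem 2 with $d=1$ gives the upper bound, since any further blocks can be ignored. Single-item instances are unit-demand instances, so the lower bound quoted in Section 2 applies. ∎

## 4 Dynamic Prices

Prophet inequalities can be implemented by posted prices in considerable generality [2]. For unit-demand buyers, the usual backward induction gives item prices directly. Each buyer purchases at most one item, maximizing value minus price, and prices may change between arrivals.

**Corollary 1.** *For independent unit-demand buyers, any number of items, and a known arrival order in the block model, the $(1-\varepsilon)$-competition complexity of dynamic item prices is $\Theta(\log\log(1/\varepsilon))$.*

*Proof.* Let $V_s(R)$ be the optimal expected online welfare from arrival $s$ onward, when the set of unsold items is $R$. This function is monotone in $R$. If $v$ is the valuation of arrival $s$, then
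$$V_s(R)=\mathbb E\Big[\max\Big\{V_{s+1}(R),\ \max_{j\in R}\big(v(\{j\})+V_{s+1}(R\setminus\{j\})\big)\Big\}\Big].$$
Post the price $V_{s+1}(R)-V_{s+1}(R\setminus\{j\})\ge0$ for each $j\in R$. Every utility-maximizing choice of the buyer attains the maximum above. These prices therefore implement an optimal online algorithm, and Theorem 1 applies. ∎
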